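\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Reconstruction in the Labeled Stochastic Block Model\\ with Three Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the labeled stochastic block model, both the presence of an edge and its label depend on whether the endpoints lie in the same community. For two communities, Lelarge, Massouli\'e and Xu showed that correlated reconstruction and reliable detection are impossible when a signal-to-noise ratio $\tau$ is below $1$, and this is now known to be sharp.

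We prove that $\tau=1$ remains the exact threshold for both problems with three communities, at every average degree and with assortative and disassortative labels present together. It suffices that no label is more than six times as frequent on pairs across communities as on pairs within them. Alternatively, it suffices that a skewness parameter, whose range is $[-1/2,1]$, is at least $-1/4$. For all remaining models we place the reconstruction threshold in $[0.97,1]$. The proof rests on a new inequality for the $\chi^2$-information of two independent observations of a three-valued variable, and needs no computer assistance.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Interactions in a network often have a type, such as a rating or a sign. Some types suggest that two individuals belong together, and others that they do not. The labeled stochastic block model \cite{HLM12,LMX15} describes such data. The basic question is how these kinds of evidence add up, and how much evidence is needed before the communities can be found.

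With two communities, each label contributes additively to a number $\tau$, and the threshold is $\tau=1$. Two features of binary variables lie behind this. Evidence that two vertices differ is as useful as evidence that they agree, and $\chi^2$-information is subadditive over independent observations \cite{EKPS00}. Both features are lost with three communities.

\subsection{The Sparse Regime}
As in \cite{LMX15}, the average degree stays bounded as the number $n$ of vertices grows. A positive fraction of the vertices is then isolated, so the goal is to do better than a random guess. We do not assume that the average degree is large.

\subsection{Main Results}
We establish the following for three communities.

(1) If $\tau>1$, a polynomial-time algorithm finds a correlated partition.

(2) If $\tau\le1$, no algorithm does, provided one of the conditions (A), (B) of Theorem~\ref{thm:converse} holds. If $\tau\le0.97$, no condition is needed.

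(3) Under (A) or (B), the model can be reliably distinguished from a labeled Erd\H{o}s--R\'enyi graph if and only if $\tau\ge1$.

The main contribution is (2). The case in which $0.97<\tau\le1$ and both conditions fail is not settled here.

\subsection{Related Work}
For two labeled communities, the threshold was conjectured in \cite{HLM12}. Lelarge, Massouli\'e and Xu \cite{LMX15} proved impossibility for $\tau<1$ and located the threshold for testing. Stephan and Massouli\'e \cite{SM20} proved achievability for $\tau>1$. For more communities they conjectured that $\tau>1$ is sufficient, and that a non-backtracking spectral method succeeds \cite[Conjecture 2]{SM20}.

Without labels, $\tau=1$ is the Kesten--Stigum bound. It is sharp for two communities \cite{MNS15,Mas14,MNS18}. For four or more it can be beaten in some models \cite{AS18,BMNN16}, so three is the largest number of communities for which it can be sharp in general. For three states and large degree, sharpness was proved by Sly \cite{Sly11} on regular trees and by Mossel, Sly and Sohn \cite{MSS22} for the block model.

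The closest work is a recent manuscript of OpenAI \cite{OAI26}, which settles the unlabeled three-community model at all degrees. It assumes the same channel on every edge. The two signs of the channel are treated by separate arguments, and the disassortative argument is computer-assisted. In a labeled model, channels of different strengths and signs meet at one vertex. To our knowledge, no sharp threshold has been published for this setting. Specialized to one label, our theorem gives a computer-free proof of the block model threshold of \cite{OAI26} for $a\ge b/6$. It does not recover the case $a<b/6$.

The complex coordinates for posteriors and the reduction to a fixed point also appear in \cite{OAI26}, but we use none of its estimates. The passage from trees to graphs follows \cite{MNS15,LMX15}. The algorithm adapts the self-avoiding path method of \cite{Mas14,HS17}, and the contiguity proof uses the truncation idea of \cite{MSS24}.

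\subsection{Outline}
Section~\ref{sec:model} defines the model, Section~\ref{sec:main} states the theorems, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:conclusion} describes what remains open. Two algebraic lemmas are proved in the appendices.

\section{Model and Notation}\label{sec:model}
Let $\Omega=\{1,\omega,\omega^2\}$ with $\omega=\ee^{2\pi\ii/3}$. Fix $a,b\ge0$ and distributions $\mu,\nu$ on a finite set $\mathcal L$. The vertices $u\in[n]$ receive independent uniform types $\sigma_u\in\Omega$. Given the types, the pairs of vertices behave independently. A pair $\{u,v\}$ is an edge with label $L_{uv}=\ell$ with probability $a\mu(\ell)/n$ if $\sigma_u=\sigma_v$, and with probability $b\nu(\ell)/n$ otherwise. We observe the labeled graph $(G,L)$, whose law is denoted by $\PP_n$.

Discard the labels that never occur, and put
\[
d_\ell=\frac{a\mu(\ell)+2b\nu(\ell)}3,\qquad
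\theta_\ell=\frac{a\mu(\ell)-b\nu(\ell)}{a\mu(\ell)+2b\nu(\ell)}\in\Big[-\frac12,1\Big],\qquad
\chi_{uv}=2\Re(\sigma_u\bar\sigma_v)\in\{2,-1\}.
\]
Then $\{u,v\}$ carries the label $\ell$ with probability $d_\ell(1+\theta_\ell\chi_{uv})/n$. Write $d=\sum_\ell d_\ell$ and $d_*=\sum_\ell d_\ell\theta_\ell$. The \emph{signal-to-noise ratio} and the \emph{skewness} are
\[
\tau=\sum_\ell d_\ell\theta_\ell^2=\frac13\sum_\ell\frac{(a\mu(\ell)-b\nu(\ell))^2}{a\mu(\ell)+2b\nu(\ell)},
\qquad
\gamma=\frac1\tau\sum_\ell d_\ell\theta_\ell^3\in\Big[-\frac12,1\Big].
\]
We assume $\tau>0$, since otherwise $(G,L)$ is independent of $\sigma$.

\begin{definition}
The \emph{overlap} of an assignment $\hat\sigma\in\Omega^n$ is
\[
Q(\sigma,\hat\sigma)=\max_{\pi}\frac1n\big|\{u:\sigma_u=\pi(\hat\sigma_u)\}\big|-\frac13\ \ge0,
\]
where $\pi$ ranges over the permutations of $\Omega$. An estimator $\hat\sigma(G,L)$, possibly randomized, is \emph{positively correlated} if $\liminf_n\E Q>0$. Reconstruction is \emph{impossible} if $\E Q\to0$ for every estimator.
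\end{definition}

Thus success is measured in expectation, as in \cite{MSS22}. Impossibility means that $Q\to0$ in probability.

\paragraph{Notation}
The adjacency matrix of $G$ is $A$. The six permutations of $\Omega$ are the maps $z\mapsto jz$ and $z\mapsto j\bar z$ with $j\in\Omega$. They also act on the triangle $\TT=\operatorname{conv}\Omega$. A function or measure on $\TT$ is \emph{symmetric} if it is invariant under them. For $\sigma,\sigma'\in\Omega^n$, with $\chi'$ defined from $\sigma'$, we use
\begin{equation}\label{eq:R}
R(\sigma,\sigma')=\frac1n\sum_u(\sigma_u\bar\sigma'_u,\ \sigma_u\sigma'_u)\in\mathbb C^2,
\qquad\text{so that}\qquad
\sum_{u,v}\chi_{uv}\chi'_{uv}=2n^2|R|^2 .
\end{equation}

\section{Main Theorems}\label{sec:main}

\subsection{Weighted Path Method}
Give each pair of vertices the centered weight $Y_{uv}=A_{uv}\theta_{L_{uv}}-d_*/n$. The algorithm compares two vertices by summing products of these weights along self-avoiding paths of logarithmic length.

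\begin{theorem}\label{thm:alg}
If $\tau>1$, a randomized polynomial-time algorithm that knows the parameters outputs a positively correlated assignment.
\end{theorem}

\subsection{Converse Result}

\begin{theorem}\label{thm:converse}
Suppose that $\tau\le1$ and that at least one of the following holds:
\begin{itemize}
\item[\rm(A)] $a\mu(\ell)\ge b\nu(\ell)/6$ for every label $\ell$;
\item[\rm(B)] $\gamma\ge-1/4$;
\item[\rm(C)] $\tau\le0.97$.
\end{itemize}
Then for any two fixed distinct vertices $u,v$ and every $j\in\Omega$,
\[
\PP(\sigma_u=j\mid G,L,\sigma_v)\to1/3\quad\text{in probability},
\]
and reconstruction is impossible.
\end{theorem}

\begin{corollary}
Under {\rm(A)} or {\rm(B)}, a positively correlated estimator exists if and only if $\tau>1$. When one exists, one can be computed in polynomial time.
\end{corollary}

\begin{remark}
Condition (A) says that every $\theta_\ell$ lies in $[-5/13,1]$. Condition (B) constrains only an average, so it allows labels that never occur inside a community. For example, consider a signed network, where $a=b$ and each edge reports whether its endpoints agree, with error probability $\rho\in[0,1]$. Then
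\[
\gamma=\frac{(1-2\rho)^2}{(1+\rho)(2-\rho)}\ge0,\qquad \tau=a\gamma .
\]
So reconstruction is possible exactly when $a(1-2\rho)^2>(1+\rho)(2-\rho)$.
\end{remark}

The proof of Theorem~\ref{thm:converse} studies the posterior of the root of a labeled tree. The obstacle is that $\chi^2$-information can be superadditive. An observation that excludes a uniformly chosen wrong type has normalized $\chi^2$-information $1/4$, but two independent such observations have $5/8$. We measure this effect by a function $\varphi\in[0,1]$ of the posterior. It equals $1$ when one type is excluded and the other two are equally likely, and $0$ when the type is known. Information can survive at $\tau\le1$ only if the average of $\varphi$ is large. Merging observations at a vertex lowers this average, and we show that passing along an edge cannot raise it enough.

\subsection{Hypothesis Testing}
Let $\PP'_n$ be the law of the labeled Erd\H{o}s--R\'enyi graph in which each pair independently carries the label $\ell$ with probability $d_\ell/n$.

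\begin{theorem}\label{thm:test}
If $\tau\ge1$, there are events $B_n$ with $\PP_n(B_n)\to1$ and $\PP'_n(B_n)\to0$.

If $\tau<1$ and one of {\rm(A)}, {\rm(B)}, {\rm(C)} holds, then $\PP'_n(B_n)\to0$ implies $\PP_n(B_n)\to0$. In particular, no test has both error probabilities tending to zero.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:alg}}
Direct computation gives
\begin{equation}\label{eq:Ymom}
\E[Y_{uv}\mid\sigma]=\frac\tau n\chi_{uv},\qquad
\E[Y_{uv}^2\mid\sigma]=\frac{\tau+O(1/n)}n(1+\gamma_n\chi_{uv}),\qquad \gamma_n\in[-1/2,1].
\end{equation}
Averaging over $\sigma_w$ sends $\chi_{uw}$ to $0$ and $\chi_{uw}\chi_{wv}$ to $\chi_{uv}$. Let $k=\lceil2\log n/\log\tau\rceil$, and for $v\ne1$ put
\[
M_v=n\tau^{-k}\sum_{p}Y_p,\qquad Y_p=\prod_{uw\in p}Y_{uw},
\]
where $p$ ranges over the self-avoiding paths of length $k$ from $1$ to $v$ in the complete graph. Then $\E[M_v\chi_{1v}]=2+o(1)$.

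To bound $\E M_v^2$, take two such paths $p,p'$ with $j$ common edges. The other edges of $p'$ form $m$ excursions, each with its endpoints on $p$ and its interior off $p$. So $p'$ has $k-j-m$ vertices outside $p$. Cutting at the endpoints of the excursions splits $p\cup p'$ into at most $3m+1$ segments. Each segment has only shared edges or only unshared edges. By \eqref{eq:Ymom}, averaging over the types inside the segments gives
\[
|\E Y_pY_{p'}|\le(1+o(1))\,3^{3m+1}(\tau/n)^{2k-j}.
\]
Call the list of endpoint positions and lengths of the excursions the shape of the pair. There are at most $n^{2k-j-m-1}$ pairs of a given shape. They contribute at most $(1+o(1))3^{3m+1}n^{1-m}\tau^{-j}$ to $\E M_v^2$. If $m=0$, then $j=k$ and this is $o(1)$. If $m=1$, there are at most $j+1$ shapes for each $j$, and $\sum_j(j+1)\tau^{-j}<\infty$. For each $m\ge2$ there are at most $(k+1)^{3m}$ shapes, and together these contribute $o(1)$. Hence $\E M_v^2=O(1)$.

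For polynomial running time we use color coding \cite{AYZ95}, as in \cite{HS17}. Color the vertices at random with $k+1$ colors. A path receives all the colors with a probability $c_k\ge\ee^{-k-1}$. The sum over such paths is computable by dynamic programming in time $2^kn^{O(1)}$. Divide it by $c_k$ and average over $\lceil1/c_k\rceil$ independent colorings. This multiplies each $Y_p$ by a nonnegative weight that is independent of $(\sigma,G,L)$, has mean $1$, and has second moment at most $2$. Our bounds were on $|\E Y_pY_{p'}|$, so the resulting $\tilde M_v$ satisfies the same two moment estimates.

Let $M'_v$ be $\tilde M_v$ clipped to $[-K,K]$. Since $|\tilde M_v-M'_v|\le\tilde M_v^2/K$, a large constant $K$ gives $\E[M'_v\chi_{1v}]\ge1$ for large $n$. Set $\hat\sigma_v=1$ with probability $(1+M'_v/K)/2$. Give all other vertices, including vertex $1$, the value $\omega$. Averaging over the two permutations with $\pi(1)=\sigma_1$ yields
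\[
n\Big(Q+\frac13\Big)\ge\frac12\sum_{v:\hat\sigma_v=1}\chi_{1v}+\frac12\big|\{v:\sigma_v\ne\sigma_1\}\big| .
\]
Therefore $\E Q\ge1/(4K)-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

\paragraph{Step 1: from the graph to a tree.}
Consider the Galton--Watson tree in which each vertex has, independently for each $\ell$, a Poisson number of children with mean $d_\ell$, attached by edges labeled $\ell$. The root $o$ has a uniform type. Along an edge labeled $\ell$, a parent of type $i$ has a child of type $j$ with probability $(1+2\theta_\ell\Re(j\bar i))/3$. Let $Z_h$ be the conditional mean of $\sigma_o$ given the labeled tree and all types at depth at least $h$. By reverse martingale convergence, $Z_h$ tends to a limit $Z\in\TT$. We first show that the theorem follows if $Z=0$ almost surely.

Fix $h\ge1$. By breadth-first exploration and the Poisson approximation of binomials, the ball of radius $h$ around $u$, with its labels and types, converges in total variation to the first $h$ levels of the tree. So with probability tending to one, the ball is a tree, has at most $\log n$ vertices and avoids $v$. Also, every community has size $n/3+O(n^{2/3})$.

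Reveal the types of all vertices at distance at least $h$ from $u$. The posterior of the remaining types is proportional to a product of edge factors $1+\theta_\ell\chi$ and non-edge factors $1-(d+d_*\chi)/n$. Because the communities are balanced, the non-edge factors contribute $\ee^{-d}(1+O(n^{-1/3}))$ for each unrevealed vertex, whatever the unrevealed types are. The posterior is therefore the tree posterior up to a factor $1+o(1)$. By Jensen's inequality,
\[
\limsup_n\E\big|\E[\sigma_u\mid G,L,\sigma_v]\big|^2\le\E|Z_h|^2 .
\]
If $Z=0$, the right side tends to zero as $h\to\infty$. A distribution on $\Omega$ is an affine function of its mean, so the first assertion follows. In particular,
\begin{equation}\label{eq:twopoint}
\E\big|\E[\chi_{12}\mid G,L]\big|\to0 .
\end{equation}
Since $\mathbf 1_{\{i=j\}}-\frac13=\frac23\Re(i\bar j)$, we have $Q\le\frac23|R(\sigma,\hat\sigma)|$. By \eqref{eq:R} and \eqref{eq:twopoint},
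\begin{equation}\label{eq:Rzero}
\E|R(\sigma,\hat\sigma)|^2\to0\quad\text{for every estimator }\hat\sigma,
\end{equation}
so reconstruction is impossible.

It remains to prove $Z=0$. Multiplying all $d_\ell$ by a common factor larger than $1$ preserves (A) and (B). It cannot decrease $\E|Z|^2$, because the extra children can be deleted at random. We may thus assume $\tau=1$ in cases (A) and (B), and $\tau=0.97$ in case (C).

\paragraph{Step 2: the fixed point.}
A point $z\in\TT$ is the mean of the distribution $(x_j/3)_{j\in\Omega}$, where $x_j=1+2\Re(z\bar j)$. We use the continuous symmetric functions
\[
s=|z|^2,\qquad t=\Re z^3,\qquad P=\prod_jx_j=1-3s+2t,\qquad
\Delta=\frac13\sum_{\{i,j\}}\frac{(x_i-x_j)^2}{2(x_i+x_j)} .
\]
The last sum is over the three unordered pairs, with $0/0=0$. For $z\neq0$ put $\varphi=\Delta/s-1$, and set $\varphi(0)=1/2$. A prime denotes evaluation at $z'$.

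Two conditionally independent observations with posterior means $z,z'$ have joint posterior mean
\[
z\star z'=S/N,\qquad S=z+z'+\bar z\bar z',\qquad N=1+2\Re(z\bar z').
\]
Here $N$ is the density of their joint law with respect to the product of the marginals. Define the product of two measures on $\TT$ by
\[
\int F\dd(W\star W')=\iint N\,F(z\star z')\dd W(z)\dd W'(z'),
\]
where the integrand is $0$ if $N=0$. If $W'$ is symmetric, the integrand may be replaced by its average over the six images of $z'$. We denote this average by $\langle F\rangle(z,z')$.

Let $W$ be the law of $Z$, which is symmetric. An edge labeled $\ell$ multiplies the posterior mean by $\theta_\ell$. Define a finite measure $\Lambda$ and probability measures $W_r$ by
\[
\int F\dd\Lambda=\sum_\ell d_\ell\int F(\theta_\ell z)\dd W(z),\qquad
W_r=\ee^{-rd}\sum_{k\ge0}\frac{r^k}{k!}\Lambda^{\star k},\qquad 0\le r\le1,
\]
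with $\Lambda^{\star0}$ the point mass at $0$. The same construction at $r=1$ maps the law of $Z_h$ to that of $Z_{h+1}$. It is weakly continuous, because $NF(z\star z')$ is continuous whenever $F$ is. Hence $W_1=W$. For continuous symmetric $F$, differentiating the series gives
\begin{equation}\label{eq:flow}
\frac{\mathrm d}{\mathrm dr}\int F\dd W_r=\iint\big(\langle F\rangle(z,z')-F(z)\big)\dd W_r(z)\dd\Lambda(z').
\end{equation}

The next two lemmas describe a vertex and an edge. They are proved in the appendices.

\begin{lemma}\label{lem:vertex}
For all $z,z'\in\TT$:
\begin{itemize}
\item[\rm(i)] $\langle s\rangle\le s+s'-ss'+3(\Delta-s)(\Delta'-s')$;
\item[\rm(ii)] $\langle P\rangle\ge PP'$ and $\langle sP\rangle\ge PP'(s+s'-11ss')$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:edge}
For all $z\in\TT\setminus\{0\}$:
\begin{itemize}
\item[\rm(i)] $0\le\varphi(z)\le1$, and $\theta\mapsto\varphi(\theta z)$ is convex on $[-1/2,1]$;
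\item[\rm(ii)] $\varphi(-\frac5{13}z)\le\frac67-\frac{65}{133}\varphi(z)$ and $\varphi(-\frac12z)\le1-\frac23\varphi(z)-\frac{32}{243}P(z)$;
\item[\rm(iii)] $P(\theta z)\ge(1-\frac58w)P(z)+\frac{27}{32}w\,\varphi(z)$ for $\theta\in[-1/2,1]$, where $w=\frac23(1-\theta)$.
\end{itemize}
\end{lemma}

Suppose, for a contradiction, that $x=\int s\dd W>0$. Put
\[
\kappa=\int s\dd\Lambda=\tau x,\qquad
f=\frac1x\int s\varphi\dd W,\qquad g=\frac1\kappa\int s\varphi\dd\Lambda,\qquad \delta=1+g .
\]
Equivalently, draw $z$ from $s\dd W/x$, and independently let $\theta=\theta_\ell$ with probability $d_\ell\theta_\ell^2/\tau$. Then
\begin{equation}\label{eq:tilt}
f=\E\varphi(z),\qquad g=\E\varphi(\theta z),\qquad \gamma=\E\theta .
\end{equation}

\paragraph{Step 3: merging lowers the average of $\varphi$.}
We use the classical fact that Hellinger transforms multiply over independent observations. For $\xi\in\mathbb R$, let $H_\xi(z)$ be the average of $x_i^{1/2+\ii\xi}x_j^{1/2-\ii\xi}$ over the six ordered pairs $i\ne j$. It is real and at most $1$. The coordinates of $z\star z'$ are $x_jx'_j/N$, so $\langle H_\xi\rangle=H_\xi H'_\xi$. Therefore
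\[
\int H_\xi\dd W_r=\ee^{-rJ_\xi},\qquad J_\xi=\int(1-H_\xi)\dd\Lambda\ge0 .
\]
The Fourier transform $\int\ee^{\ii\xi y}\operatorname{sech}(\pi\xi)\dd\xi=\operatorname{sech}(y/2)$ gives
\[
1-\Delta=\frac13\sum_{\{i,j\}}\frac{2x_ix_j}{x_i+x_j}=\int H_\xi\operatorname{sech}(\pi\xi)\dd\xi .
\]
Consequently
\[
D(r):=\int\Delta\dd W_r=\int(1-\ee^{-rJ_\xi})\operatorname{sech}(\pi\xi)\dd\xi,\qquad
\int J_\xi\operatorname{sech}(\pi\xi)\dd\xi=\kappa\delta .
\]
So $D(r)/r$ is convex and strictly decreasing, with limit $\kappa\delta$ at $r=0$. Define $\varepsilon>0$ by $D(1)=\kappa(\delta-\varepsilon)$. Convexity and $W_1=W$ give
\begin{equation}\label{eq:D}
D(r)\le\kappa r(\delta-\varepsilon r),\qquad 1+f=\tau(\delta-\varepsilon),\qquad\text{and hence } f<g .
\end{equation}
By Jensen's inequality, $D(1)\le1-\ee^{-\kappa\delta}\le\kappa\delta/(1+\kappa\delta/2)$. This rearranges to
\begin{equation}\label{eq:kappa}
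\kappa\le\frac{2\varepsilon}{\delta(\delta-\varepsilon)} .
\end{equation}

\paragraph{Step 4: survival forces a large average of $\varphi$.}
Let $x(r)=\int s\dd W_r$. By \eqref{eq:flow} and Lemma~\ref{lem:vertex}(i),
\[
\dot x(r)\le\kappa(1-x(r))+3\kappa g\,(D(r)-x(r)).
\]
Put $y(r)=x(r)-\kappa r$ and $m=(1+3g)\kappa$. Since $g\ge0$, \eqref{eq:D} gives
\[
\dot y\le-my+\kappa^2r\,(3g^2-1-3g\varepsilon r).
\]
We integrate against $\ee^{-m(1-r)}$. This weight increases in $r$ and $\int_0^1r(r-\frac23)\dd r=0$, so $\int_0^1\ee^{-m(1-r)}r(r-\frac23)\dd r\ge0$. As $y(0)=0$ and $y(1)=x-\kappa$, we obtain
\[
\frac1\tau-1\le\kappa\,(3g^2-1-2g\varepsilon)\,\frac{m-1+\ee^{-m}}{m^2}.
\]
In particular $3g^2-1-2g\varepsilon\ge0$. The last fraction is at most $1/(2+2m/3)$. Indeed, this says that $\ee^m(6-4m+m^2)-6-2m\ge0$, and this function vanishes to first order at $0$ and has second derivative $m^2\ee^m$. Using \eqref{eq:kappa}, we arrive at
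\begin{equation}\label{eq:master}
3g^2-1-2g\varepsilon\ \ge\ \Big(\frac1\tau-1\Big)\Big(\frac{\delta^2}\varepsilon+g-\frac13\Big)\ \ge\ 0 .
\end{equation}
When $\tau=1$ we have $\varepsilon=g-f$, and \eqref{eq:master} reads
\begin{equation}\label{eq:critical}
g^2+2fg\ge1 .
\end{equation}

\paragraph{Step 5: case (A).}
Put $\alpha=6/7$ and $\beta=65/133$. Every $\theta_\ell$ lies in $[-5/13,1]$. By \eqref{eq:tilt} and Lemma~\ref{lem:edge}(i),(ii), $g$ is at most a convex combination of $f$ and $\alpha-\beta f$. Since $f<g$, this forces
\[
g\le\alpha-\beta f,\qquad f<\frac{\alpha}{1+\beta}=\frac{19}{33}.
\]
The function $(\alpha-\beta f)^2+2f(\alpha-\beta f)$ has derivative $2(1-\beta)(\alpha-\beta f)-2\beta f$. This is positive on $[0,19/33]$, because $\beta<1/2$ and $\alpha-\beta f\ge f$ there. Hence
\[
g^2+2fg\le3\Big(\frac{19}{33}\Big)^2=\frac{1083}{1089}<1,
\]
which contradicts \eqref{eq:critical}.

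\paragraph{Step 6: case (C).}
Put $w=\frac23(1-\gamma)\in[0,1]$ and $\psi=x^{-1}\int sP\dd W$. Convexity on the whole interval $[-1/2,1]$ and Lemma~\ref{lem:edge}(ii) give, for every model,
\begin{equation}\label{eq:chord}
0<g-f\le w\Big(1-\frac53f-\frac{32}{243}\psi\Big).
\end{equation}
In particular $w>0$ and $g\le1-\frac23f$. With $\tau=0.97$, \eqref{eq:D} then yields
\[
\varepsilon\ge1+g-\frac{2.5-1.5g}{0.97}\ge2.546g-1.578 .
\]
Insert $1/\tau-1\ge0.03$ and $\delta^2/\varepsilon\ge6\delta-9\varepsilon$ into \eqref{eq:master}. Since $3g^2>1$, we get
\[
3g^2-0.21g-1.17\ge(2g-0.27)\varepsilon\ge(2g-0.27)(2.546g-1.578).
\]
It follows that $2.09g^2-3.64g+1.59\le0$. This is impossible, since $3.64^2<4\cdot2.09\cdot1.59$.

\paragraph{Step 7: case (B).}
Now $\tau=1$ and $0<w\le5/6$. We bound $\psi$ from above and from below. Let $\eta=\varepsilon/w$, so that $\varepsilon\le5\eta/6$. By \eqref{eq:critical},
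\[
2f+\varepsilon=f+g\ge\sqrt{1+f^2}\ge(2+f)/\sqrt5 ,
\]
and therefore
\begin{equation}\label{eq:flower}
f\ge0.576-0.645\varepsilon\ge0.576-0.538\eta .
\end{equation}
Substituting this into \eqref{eq:chord} gives
\begin{equation}\label{eq:psiupper}
\psi\le\psi_0:=0.304-0.78\eta .
\end{equation}
Thus $\eta\le0.39$, $\varepsilon\le0.325$ and $f>0$. In this range,
\[
\delta(\delta-\varepsilon)\ge(1.576+0.355\varepsilon)(1.576-0.645\varepsilon)\ge2.3,
\]
so \eqref{eq:kappa} gives $\kappa\le0.87w\eta$.

For the lower bound, let $\tilde\psi=\kappa^{-1}\int sP\dd\Lambda$. By Lemma~\ref{lem:edge}(iii),
\begin{equation}\label{eq:source}
\tilde\psi\ge\Big(1-\frac58w\Big)\psi+\frac{27}{32}wf>0 .
\end{equation}
We have $t\ge-s/2$ on $\TT$ (see Appendix~\ref{app:edge}), so $\int(1-P)\dd\Lambda\le4\kappa$. By \eqref{eq:flow} and Lemma~\ref{lem:vertex}(ii), $\int P\dd W_r\ge\ee^{-4\kappa r}$, and $U(r)=\int sP\dd W_r$ satisfies
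\[
\dot U\ge-(4\kappa+11\kappa\tilde\psi)U+\kappa\tilde\psi\,\ee^{-4\kappa r}.
\]
Since $U(0)=0$ and $U(1)=\kappa\psi$, integration gives
\[
\psi\ge\Phi(\tilde\psi)>0,\qquad\text{where}\quad
\Phi(y)=\ee^{-4\kappa}\,\frac{1-\ee^{-11\kappa y}}{11\kappa}\ \ge\ y\,\ee^{-\kappa(4+5.5y)}\quad(y\ge0).
\]
By \eqref{eq:flower} and \eqref{eq:psiupper}, $\frac{27}{32}f-\frac58\psi_0\ge0.294$. As $\psi/\psi_0\le1$, \eqref{eq:source} implies $\tilde\psi\ge(\psi/\psi_0)(\psi_0+0.294w)$. The function $\Phi$ is increasing and concave with $\Phi(0)=0$. Hence $\psi_0\ge\Phi(\psi_0+0.294w)$. Taking logarithms and using $0.294w\le0.245$,
\[
\log\Big(1+\frac{0.294w}{\psi_0}\Big)\le0.87w\eta\,(5.35+5.5\psi_0).
\]
The left side divided by $w$ decreases in $w$, so the inequality also holds with $w$ replaced by $5/6$. Since $\eta=(0.304-\psi_0)/0.78$, we obtain
\[
\log\Big(1+\frac{0.245}{\psi_0}\Big)\le0.93(0.304-\psi_0)(5.35+5.5\psi_0)\le1.513-3.42\psi_0-5.1\psi_0^2 .
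\]
The left side is convex in $\psi_0$. Its tangent at $\psi_0=0.1225$ is
\[
\log3+\frac23-\frac{2\psi_0}{0.3675}\ \ge\ 1.765-5.45\psi_0 .
\]
It follows that $5.1\psi_0^2-2.03\psi_0+0.252\le0$. This is impossible, since $2.03^2<4\cdot5.1\cdot0.252$.

In all three cases $x=0$, that is, $Z=0$ almost surely. \qed

\subsection{Proof of Theorem~\ref{thm:test}}
Suppose $\tau\ge1$, and fix $K\ge3$. Let $T_K$ be the sum of $\prod_{uv\in c}Y_{uv}$ over all cycles $c$ of length at most $K$ in the complete graph. Put $V_K=\sum_{k=3}^K\tau^k/(2k)$.

Under $\PP'_n$ the summands are centered and orthogonal, so $T_K$ has mean $0$ and variance $V_K+o(1)$. Under $\PP_n$, \eqref{eq:Ymom} shows that the mean is $2V_K+o(1)$ and that the diagonal terms of the variance sum to at most $3V_K+o(1)$. Vertex-disjoint cycles give independent summands. The union of two distinct intersecting cycles has more edges than vertices, so such pairs contribute $O(1/n)$. By Chebyshev's inequality, the test $\{T_K>V_K\}$ has total error at most $4/V_K+o(1)$. Since $V_K\to\infty$, letting $K$ grow slowly with $n$ proves the first claim.

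Now suppose that $\tau<1$ and Theorem~\ref{thm:converse} applies. Let $X_\sigma$ be the density, with respect to $\PP'_n$, of the law of $(G,L)$ given $\sigma$. Then $X=\E_\sigma X_\sigma$ is the density of $\PP_n$. Fix a small $r_0>0$. Let $\mathcal E_n$ be the event that two independent samples from the posterior satisfy $|R|\le r_0$ with conditional probability at least $1/2$. Applying \eqref{eq:Rzero} to a posterior sample shows that $\PP_n(\mathcal E_n)\to1$. By the definition of $\mathcal E_n$,
\[
X^2\mathbf 1_{\mathcal E_n}\le2\,\E_{\sigma,\sigma'}\big[X_\sigma X_{\sigma'}\mathbf 1_{\{|R|\le r_0\}}\big],
\]
where $\sigma,\sigma'$ are independent and uniform. With $\tau_n=\tau+d_*^2/(n-d)$, \eqref{eq:R} gives
\[
\E_{\PP'_n}[X_\sigma X_{\sigma'}]=\prod_{u<v}\Big(1+\frac{\tau_n}n\chi_{uv}\chi'_{uv}\Big)\le\ee^{\tau_nn|R|^2}.
\]
Here $R$ is the mean of $n$ independent bounded centered vectors in $\mathbb R^4$ with covariance $I/2$. Fix $\tau'\in(\tau,1)$. Chernoff's bound in each direction of a fine finite net gives $\PP(|R|\ge r)\le C\ee^{-\tau'nr^2}$ for all $r\le r_0$, if $r_0$ is small enough. Integrating this tail shows that $\E_{\PP'_n}[X^2\mathbf 1_{\mathcal E_n}]=O(1)$. By the Cauchy--Schwarz inequality,
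\[
\PP_n(B_n)\le\PP_n(\mathcal E_n^c)+O\big(\PP'_n(B_n)^{1/2}\big),
\]
which proves the second claim. \qed

\section{Conclusion}\label{sec:conclusion}
With three communities, evidence from assortative and disassortative labels still adds up to a single number $\tau$. The threshold for reconstruction and for testing is exactly $\tau=1$ under (A) or (B), and it is always within three percent of that value. We expect that neither condition is needed. The open case consists of models that are strongly disassortative on average. It includes mixtures close to planted three-coloring, for which the only proof we know, even with one label, is the computer-assisted one of \cite{OAI26}.

\appendix

\section{Proof of Lemma~\ref{lem:vertex}}
By continuity we may assume that $z,z'$ are nonzero interior points of $\TT$, so that $N>0$. By symmetry, the average in $\langle\cdot\rangle$ may be taken over the six pairs $(jz,z')$ and $(jz,\bar z')$ with $j\in\Omega$. Write $\operatorname{av}$ for this average. Then $\operatorname{av}N=1$ and $\langle s\rangle=\operatorname{av}(|S|^2/N)$. Also,
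\begin{equation}\label{eq:S2}
|S|^2=N-(1-s-s'-ss')+2\Re(zz'^2+\bar z^2\bar z').
\end{equation}

\subsection{Part (i): reduction to a polynomial inequality}
Put $\zeta=z\bar z'$ and $N_j=1+2\Re(j\zeta)$. Then $\prod_jN_j=P(\zeta)$, and
\[
\frac13\sum_j\frac1{N_j}=\frac{1-|\zeta|^2}{P(\zeta)},\qquad
\frac13\sum_j\frac j{N_j}=\frac{\zeta^2-\bar\zeta}{P(\zeta)} .
\]
Replacing $z$ by $jz$ multiplies $zz'^2+\bar z^2\bar z'$ by $j$. So by \eqref{eq:S2}, the average of $|S|^2/N$ over the three pairs $(jz,z')$ equals $1-M/P(z\bar z')$, where
\[
M=(1-s-s'-ss')(1-ss')+2ts'(1-s')+2t's(1-s).
\]
We have $M\ge0$ because $|S|\le N$. The other three pairs give $1-M/P(zz')$. The two denominators have mean $K=1-3ss'+2tt'$. By convexity,
\begin{equation}\label{eq:MK}
\langle s\rangle\le1-M/K .
\end{equation}

Introduce $e=1-t/s\in(0,2)$ and $p=P/(1-s)\in(0,1)$, so that $s/(1-s)=(1-p)/(2e)$. In these coordinates the inequality $t^2\le s^3$ becomes
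\[
h:=e(3-2e)-(2-e)p\ge0 .
\]
In particular $e\le3/2$ and $p\le3e/2$. Write $E=ee'$ and $B=(1-s)(1-s')$. Expanding both sides verifies the identities
\begin{align*}
M&=BK-ss'B\,(2E-p-p'),\\
K&=B+2(s-t)(s'-t')+Ps'+P's=\frac{B\,V}{2E},
\end{align*}
where
\[
V=E(3-p-p'+pp')+ep(1-p')+e'p'(1-p)>0 .
\]
Thus \eqref{eq:MK} reads
\[
\langle s\rangle\le s+s'-ss'+ss'\,\frac{2E(2E-p-p')}V .
\]
Formula \eqref{eq:phi} below gives $\varphi=2(3e-p)/(9-p)$. Since $\Delta-s=s\varphi$, it suffices to prove
\[
F:=6(3e-p)(3e'-p')V-E(2E-p-p')(9-p)(9-p')\ge0 .
\]

\subsection{Part (i): positivity}
Let $c=e+e'-E=1-(1-e)(1-e')>0$. The terms of $F$ that are not divisible by $pp'$ sum to
\[
9E\big[p(3-2e')(3+2e-p)+p'(3-2e)(3+2e'-p')\big].
\]
The remaining terms sum to $pp'$ times
\[
52E^2-36E(e+e')-18(e^2+e'^2)+p(18e'c+6e-5E)+p'(18ec+6e'-5E)-6pp'c .
\]
Substitute $e(3-2e)=h+(2-e)p$ and its primed version into the first expression. This gives
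\[
F=9ep(3+2e-p)h'+9e'p'(3+2e'-p')h+pp'F_1,
\]
where
\begin{align*}
F_1&=F_0+p(18e'c-12e+4E)+p'(18ec-12e'+4E)-6pp'c,\\
F_0&=54c(1-E)+18(e^2+e'^2)-2E^2 .
\end{align*}
The first two terms of $F$ are nonnegative, so it remains to show $F_1\ge0$. Note that $18e'cp\ge6pp'c$, because $p'\le3e'/2$.

Suppose $E\le3/4$. We have $12ep\le18e^2$, $12e'p'\le18e'^2$ and $c\ge2\sqrt E-E\ge E$. Hence
\[
F_1\ge54c(1-E)-2E^2\ge13.5E-2E^2>0 .
\]

Suppose $E>3/4$, and assume by symmetry that $e\ge e'$. Then $e,e'\in(1/2,3/2]$, so $c\ge3/4$ and $18ec\ge12e'$. Hence
\[
F_1\ge F_0-p(12e-4E)\ge F_0-15 .
\]
If $E\le1$, then $F_0\ge36E-2E^2>25$. If $E>1$, the inequality $(\frac32-e)(\frac32-e')\ge0$ gives $c\le\frac32-\frac E3$. Therefore
\[
F_0\ge(81-18E)(1-E)+36E-2E^2=81-63E+16E^2>18 .
\]
So $F_1>0$ in every case, which proves (i).

\subsection{Part (ii)}
We have $P(z\star z')=PP'/N^3$. By Jensen's inequality, $\langle P\rangle=PP'\operatorname{av}N^{-2}\ge PP'$. Next,
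\[
\langle s\rangle\ge\operatorname{av}\big[2\Re\big(S\,(\bar z+\bar z')\big)-N|z+z'|^2\big]=2(s+s')-(s+s'+2ss')=s+s'-2ss' .
\]
By \eqref{eq:S2}, $\operatorname{av}|S|^2=s+s'+ss'$. Since $N^{-4}\ge4N^{-1}-3$,
\[
\langle sP\rangle=PP'\operatorname{av}\frac{|S|^2}{N^4}\ge PP'\big(4\langle s\rangle-3\operatorname{av}|S|^2\big)\ge PP'(s+s'-11ss').
\]
This proves (ii). \qed

\section{Proof of Lemma~\ref{lem:edge}}\label{app:edge}
Let $q=t/s$. Then $q^2\le s\le1$, and $0\le P=1-(3-2q)s\le(1-q)^2(1+2q)$. So $q\in[-1/2,1]$.

The numbers $y_k=x_k-1$ are the roots of $y^3-3sy-2t$. If $\{i,j,k\}=\Omega$, then $(x_i-x_j)^2=12s-3y_k^2$. Let $Y$ take the value $y_k$ with probability $(4s-y_k^2)/(6s)$. Then $Y\in[-1,2)$ almost surely, $\E Y=-q$, and
\begin{equation}\label{eq:stieltjes}
1+\varphi(\theta z)=\E\,\frac3{2-\theta Y},\qquad \theta\in[-1/2,1].
\end{equation}
This shows that $\varphi(\theta z)$ is convex in $\theta$ and that $\varphi\ge0$.

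If $z\notin\Omega$, then $\sum_k(2-y_k)^{-1}=(12-3s)/(8-6s-2t)$, and \eqref{eq:stieltjes} becomes
\begin{equation}\label{eq:phi}
1+\varphi=\frac{3(2-q-s)}{4-3s-t}.
\end{equation}
It follows that $2(1-q)-3\varphi=(2+q)P/(4-3s-t)$. Moreover, since $s\ge q^2$,
\[
9(2+q)-4(4-3s-t)=2+9q+(12+4q)s\ge(1+2q)^2(2+q)\ge0 .
\]
Therefore
\begin{equation}\label{eq:soft}
\E\,\frac{(1+Y)(1-2Y)}{2-Y}=\E\Big[2Y+5-\frac9{2-Y}\Big]=2(1-q)-3\varphi\ \ge\ \frac4{27}P .
\end{equation}
This also holds for $z\in\Omega$, where $q=1$ and $\varphi=P=0$. It implies $\varphi\le\frac23(1-q)\le1$, which completes (i).

For (ii), let $\lambda\in(0,1/2]$, $\alpha=\frac{1+\lambda}{2-\lambda}$ and $\beta=\alpha-\frac{2-\lambda}{4+\lambda}$. Then
\[
1+\alpha+\beta-\frac{3\beta}{2-y}-\frac3{2+\lambda y}
=\frac{\lambda(1+\alpha+\beta)}2\cdot\frac{(1+y)(1-2y)}{(2-y)(2+\lambda y)},
\]
because both sides vanish at $y=-1$ and $y=1/2$ and agree at infinity. On $[-1,2)$, the factor $(1+y)(1-2y)/(2-y)$ is nonnegative for $y\le1/2$ and negative afterwards. So replacing $2+\lambda y$ by $2+\lambda/2$ on the right can only decrease it. Taking expectations and using \eqref{eq:stieltjes} and \eqref{eq:soft},
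\[
\alpha-\beta\varphi(z)-\varphi(-\lambda z)\ge\frac{\lambda(1+\alpha+\beta)}{4+\lambda}\cdot\frac4{27}P(z).
\]
The choice $\lambda=5/13$ gives $(\alpha,\beta)=(\frac67,\frac{65}{133})$, and $\lambda=1/2$ gives $(\alpha,\beta)=(1,\frac23)$. This proves (ii).

For (iii), start from the identity
\[
P(\theta z)-(1-w)P(z)-wP(-z/2)=(1-\theta)(\theta+\tfrac12)\big(3s-(2\theta+1)t\big).
\]
The right side is nonnegative because $|t|\le s$. So it suffices to show $P(-z/2)\ge\frac{27}{32}\varphi+\frac38P$. By \eqref{eq:soft}, $\frac{27}{32}\varphi+\frac38P\le\frac9{16}(1-q)+\frac14P$. Finally,
\[
P(-z/2)-\frac9{16}(1-q)-\frac14P=\frac3{16}(1+3q-4qs).
\]
If $q\ge0$, the last bracket is at least $1-q\ge0$. If $q<0$, it is at least $1+3q-4q^3=(1-q)(1+2q)^2\ge0$. \qed

\end{document}
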